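\documentclass[twoside,11pt]{article}
\usepackage[abbrvbib,preprint]{jmlr2e}
\usepackage{amsmath,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage{enumerate}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\tikzset{>={Stealth}, obs/.style={circle,draw,minimum size=7mm,inner sep=0pt}}

\newcommand{\cond}{\,\vert\,}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\rec}{\mathrm{Re}}
\newcommand{\emi}{\mathrm{Em}}
\newcommand{\doo}{\mathrm{do}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Direct Proof of Identification Invariance for Transit Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}%
Merging vertices of a causal diagram can destroy the identifiability of a causal effect. The main theorem of Tikka, Helske and Karvanen asserts that this cannot happen for plain or congested transit clusters. Its proof, like that of a recent generalization, rests on the characterization of identifiability by hedges. We give a short argument from the definitions alone, in which the members of the cluster pass the value of the merged vertex along by addition. For identifiability as originally defined, this proves the theorem for every transit cluster with observed emitters. If distributions are required to be positive, as is customary, it proves the theorem for all plain clusters and for all congested clusters without a childless member. The restriction cannot be dropped: we show that under positivity the assertion on congested clusters is false as stated, and we determine exactly which internal structures make clustering safe in every surrounding diagram.
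\end{abstract}

\section{Introduction} \label{sec:intro}

A causal diagram records causal assumptions as a directed acyclic graph (DAG), and the graph decides whether an effect can be computed from observational data \citep{pearl1995,shpitser2006}. Large diagrams become easier to use when related variables are merged into one vertex, but an identifiable effect may then cease to be identifiable. \citet{tikka2023} introduced transit clusters to prevent this. Their main theorem, in Section~4 of that paper, concerns transit clusters that are \emph{plain} or \emph{congested}. It says that an effect not involving the cluster is identifiable before clustering if and only if it is identifiable afterwards.

One direction holds for any acyclic clustering: identifiability passes from the clustered diagram to the original one \citep{anand2023}. The difficulty lies in the converse. \citet{tikka2023} compare the hedges of the two diagrams. \citet{nykanen2026} treat the wider class of coherent clusters and also argue through hedges. Both proofs therefore depend on the hedge criterion, that is, on the soundness and completeness of the ID algorithm \citep{shpitser2006,shpitser2023}.

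A different strategy is to transfer causal models between diagrams. It is used by \citet{tabell2026} for pruning and clustering in data fusion. A recent preprint \citep{extending2026} extends nonidentifiability constructions along graph operations, one of which replaces a vertex by a transit cluster. We adopt this strategy, together with two older devices. Sums along a forest appear in the counterexamples of \citet{shpitser2006}, and shared random keys that cancel in a sum underlie the protocol of \citet{chaum1988}.

Our first contribution is a proof that uses no identification theory: no hedges, ID algorithm, do-calculus or d-separation. One structural equation turns a model of the clustered diagram into a model of the original diagram, and the cases of the theorem differ only in the noise put into this equation. The transfer of identifying functionals, for which \citet{tikka2023} give a separate do-calculus argument, needs no further work.

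Our second contribution concerns the statement, which has two readings. The definition of identifiability in \citet{tikka2023} ranges over all models. In this reading we prove the theorem in full, under a weaker hypothesis. However, the examples of that paper presuppose positive distributions, and later work assumes positivity explicitly \citep{tabell2026,nykanen2026}. In this reading we prove the plain case in full, but \emph{the congested case is false as stated}. We give a counterexample, prove the congested case when no observed member of the cluster is childless, and find the exact condition on the internal structure of the cluster. \citet{nykanen2026} have their own counterpart of congestion, called c-coherence, and we claim no priority for sufficient conditions that overlap with theirs.

Section~\ref{sec:clusters} collects the graphical notions. Section~\ref{sec:identifiability} states the theorem and gives the construction. Section~\ref{sec:illustrations} contains an example, the counterexample and the converse, and Section~\ref{sec:discussion} discusses the scope of the results. Proofs are in Appendix~\ref{app:proofs}.

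\section{Transit Clusters in Causal Diagrams} \label{sec:clusters}

A causal diagram is a DAG $\sG=(V\cup U,E)$ with observed vertices $V$ and unobserved vertices $U$, where each $u\in U$ has no parents and at most two children. A fork $v\leftarrow u\rightarrow w$ with $u\in U$ is a \emph{bidirected edge}, and the connected components formed by the bidirected edges are the \emph{c-components}. We write $\Pa^*(T)$ and $\Ch^*(T)$ for the parents and children of a set $T$ that lie outside $T$, and $\An(T)$ for $T$ together with its ancestors.

\emph{Clustering} a set $T\subset V\cup U$ yields the graph $\sG'$ in which $T$ is replaced by one observed vertex $t$ with parents $\Pa^*(T)$ and children $\Ch^*(T)$. A member of $T$ is a \emph{receiver} if it has a parent outside $T$, and an \emph{emitter} if it has a child outside $T$. The two sets are denoted by $\rec(T)$ and $\emi(T)$. The following notions are those of \citet{tikka2023}.

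\begin{definition}[Transit cluster] \label{def:transit}
A nonempty set $T$ in a connected DAG is a \emph{transit cluster} if
\begin{enumerate}
\item \label{c:pa} all receivers have the same parents outside $T$;
\item \label{c:ch} all emitters have the same children outside $T$;
\item \label{c:conn} each member of $T$ is connected to a receiver or an emitter in the induced subgraph $\sG[T]$ after the edges into receivers and out of emitters are deleted;
\item \label{c:re} each receiver is an ancestor of an emitter, unless there are no emitters;
\item \label{c:er} each emitter is a descendant of a receiver, unless there are no receivers.
\end{enumerate}
A transit cluster with $\emi(T)\subseteq V$ is \emph{plain} if $\Pa^*(\rec(T))\subseteq V$, and \emph{congested} if it lies in a single c-component of $\sG$.
\end{definition}

From now on, $T$ is a transit cluster with $\emi(T)\subseteq V$, and we write
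\[
 O=T\cap V,\qquad W=V\setminus T,\qquad P=\Pa^*(T).
\]
We call $T$ \emph{confounded} if a bidirected edge joins $O$ to $W$, and \emph{unconfounded} otherwise. The next definition names the part of the cluster that will carry information through it.

\begin{definition}[Relay and core] \label{def:relay}
A \emph{relay} is a set $S\subseteq O$ with a distinguished vertex $r\in S$ such that $P\subseteq\Pa^*(r)$ and each member of $S$ is an emitter or has a child in $S$. A relay is a \emph{core} if it is connected by bidirected edges $v\leftarrow u\rightarrow w$ with $v,w\in S$ and $u\in T$.
\end{definition}

By acyclicity, every relay contains an emitter. The main theorem needs only one graphical fact.

\begin{restatable}{lemma}{relayexists} \label{lem:relay}
If $T$ has an emitter, then it has a relay. The graph $\sG'$ is always acyclic.
\end{restatable}

A second fact serves to relate cores to congested clusters.

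\begin{restatable}{lemma}{onereceiver} \label{lem:one}
If $T$ is confounded, then it has exactly one receiver $r$. Every bidirected edge between $O$ and $W$ has $r$ as an endpoint, and every bidirected edge within $O$ has its unobserved vertex in $T$.
\end{restatable}

\section{Transit Clusters and Identifiability} \label{sec:identifiability}

A \emph{model} for $\sG$ consists of independent exogenous variables $X_u$, $u\in U$, and $\varepsilon_v$, $v\in V$, together with structural equations $X_v=f_v(X_{\Pa^*(v)},\varepsilon_v)$ for $v\in V$.\footnote{A function may ignore some of its arguments. Requiring every edge to be a true functional dependence changes nothing: give $\varepsilon_v$ an extra value of probability zero at which $f_v$ depends on all parents.} The state space of an observed variable is a finite set, a Euclidean space or a product of the two, and it has at least two points. We may thus regard it as a group $\mathbb{Z}_m\times\mathbb{R}^d$. The causal effect $p(x_A\cond\doo(x_B))$ is the distribution of $X_A$ when the equations of $B$ are replaced by $X_B=x_B$.

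\begin{definition}[Identifiability]
A causal effect is \emph{identifiable} in $\sG$ over a class of models if any two models for $\sG$ in the class that agree on $p(x_V)$ also agree on the effect.
\end{definition}

A model with finite state spaces is \emph{positive} if $p(x_V)>0$ for all $x_V$. The reader may keep this case in mind throughout. For general state spaces, we call a model positive if $X_V$ has a positive density with respect to counting and Lebesgue measure, and the distribution of each $f_v(x_{\Pa^*(v)},\varepsilon_v)$ is weakly continuous in the values of the observed parents. Some continuity is needed, since otherwise a mechanism could be altered at a single value $x_B$ without changing $p(x_V)$. Weak continuity survives composition and mixing of conditional distributions, and hence every construction below. Identities between densities are meant almost everywhere.

\begin{restatable}[Identification invariance]{theorem}{mainthm} \label{th:main}
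Let $T$ be a transit cluster with $\emi(T)\subseteq V$, and let $A,B\subseteq V\setminus T$ be disjoint. In each of the following settings, $p(x_A\cond\doo(x_B))$ is identifiable in $\sG$ if and only if it is identifiable in $\sG'$:
\begin{enumerate}[(a)]
\item over all models;
\item over positive models, if $T$ is unconfounded or has no emitters;
\item over positive models, if $T$ has a core.
\end{enumerate}
Moreover, an identifying functional for $\sG'$ is one for $\sG$ when $x_t$ is read as $x_O$.
\end{restatable}

The constructions keep finite state spaces finite, so the theorem also holds if only such models are admitted. For the clusters of \citet{tikka2023} it gives the following.

\begin{restatable}[Plain and congested clusters]{corollary}{maincor} \label{cor:main}
Over all models, the conclusion of Theorem~\ref{th:main} holds for every plain or congested transit cluster. Over positive models, it holds for every plain cluster, and for every congested cluster whose observed members all have a child. The last condition is automatic when $T\subseteq\An(A)$.
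\end{restatable}

The proof of Theorem~\ref{th:main} rests on one construction. The vertex $r$ sees all parents of $t$, so it can compute the value that $t$ would take. The relay forwards this value to the emitters, where all children of $t$ can read it.

\begin{definition}[Lift] \label{def:lift}
Let $\sM'$ be a model for $\sG'$ in which $X_t$ takes values in the group $H$, and let $S$ be a relay. Choose a child $c(w)\in S$ for each $w\in S\setminus\emi(T)$. Let $(N_v)_{v\in O}$ be $H$-valued noise, independent of the exogenous variables of $\sM'$, where each $N_v$ is a function of private noise of $v$ and of the unobserved parents of $v$ in $T$. The \emph{lift} of $\sM'$ has the equations
\begin{equation} \label{eq:lift}
 X_v=\one\{v=r\}\,Y+N_v+\sum_{w:\,c(w)=v}X_w\quad(v\in O),
 \qquad\text{where } Y=f_t(X_P,\varepsilon_t).
\end{equation}
The vertices of $W$ keep their equations, with $X_t$ replaced by $\sigma(X_O)=\sum_{e\in S\cap\emi(T)}X_e$.
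\end{definition}

The lift is a model for $\sG$: we have $P\subseteq\Pa^*(r)$, the term $\varepsilon_t$ becomes part of the private noise of $r$, and by condition~\ref{c:ch} every emitter is a parent of every child of $t$. When \eqref{eq:lift} is summed over $S$, each non-emitter appears once on either side and cancels, leaving
\begin{equation} \label{eq:sum}
 \sigma(X_O)=Y+N,\qquad\text{where } N=\sum_{v\in S}N_v .
\end{equation}
Thus $(X_W,\sigma(X_O))$ solves the equations of $\sM'$ with the total noise $N$ added to the equation of $t$, both with and without the intervention $\doo(x_B)$. The three settings of the theorem correspond to zero noise, small noise and noise that sums to zero.

\section{Illustrations and Limits} \label{sec:illustrations}

We first show the lift in the smallest case and then explain why a confounded cluster needs a core.

\subsection{A cluster with two observed vertices}

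Let $O=\{r,e\}$ with receiver $r$, emitter $e$ and an edge $r\rightarrow e$. Zero noise gives $X_r=X_e=Y$, which reproduces $\sM'$ but is not positive. Independent noise gives $X_r=Y+N_r$ and $X_e=X_r+N_e$. This restores positivity but perturbs the mechanism of $t$, which is harmless when $t$ is unconfounded. If the cluster contains a bidirected edge $r\leftarrow u\rightarrow e$, we can instead take $X_r=Y+X_u$ and $X_e=X_r-X_u$. Then $X_e=Y$ exactly, and yet all pairs $(x_r,x_e)$ occur.

\subsection{A congested cluster that loses identifiability}

In Figure~\ref{fig:counter}, the vertices $r$ and $e$ share a c-component only through the childless vertex $z$. Without $z$, the left diagram is the napkin graph \citep{pearl2018}, which \citet{tikka2023} use to show that some transit clusters lose identifiability. Adding $z$ makes the cluster congested but does not affect identifiability.

\begin{figure}[ht]
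\centering
\begin{tikzpicture}[semithick]
\node[obs] (r) at (0,0) {$r$};
\node[obs] (e) at (2,0) {$e$};
\node[obs] (b) at (3.7,0) {$b$};
\node[obs] (a) at (5.4,0) {$a$};
\node[obs] (z) at (1,-1.5) {$z$};
\draw[->] (r) -- (e); \draw[->] (e) -- (b); \draw[->] (b) -- (a);
\draw[<->,dashed] (r) to[bend left=30] node[above] {$u_1$} (b);
\draw[<->,dashed] (r) to[bend left=60] node[above] {$u_2$} (a);
\draw[<->,dashed] (r) -- node[left] {$u_3$} (z);
\draw[<->,dashed] (z) -- node[right] {$u_4$} (e);
\node[obs] (t) at (8,0) {$t$};
\node[obs] (b2) at (10,0) {$b$};
\node[obs] (a2) at (12,0) {$a$};
\draw[->] (t) -- (b2); \draw[->] (b2) -- (a2);
\draw[<->,dashed] (t) to[bend right=45] node[below] {$u_1$} (b2);
\draw[<->,dashed] (t) to[bend left=45] node[above] {$u_2$} (a2);
\end{tikzpicture}
\caption{A diagram $\sG$ (left) and the diagram $\sG'$ (right) obtained by clustering $T=\{r,e,z,u_3,u_4\}$. Each bidirected edge is labeled with its unobserved vertex.}
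\label{fig:counter}
\end{figure}

\begin{restatable}{proposition}{counterexample} \label{prop:counter}
The set $T$ of Figure~\ref{fig:counter} is a congested transit cluster. Over positive models, $p(x_a\cond\doo(x_b))$ is identifiable in $\sG$ but not in $\sG'$.
\end{restatable}

The original proof fails at the step where $t$ is replaced, inside a hedge, by a directed path from a receiver to an emitter. The vertices of that path need not be connected by bidirected edges among themselves, even when the whole cluster is.

\subsection{Necessity of a core}

The same obstruction applies to every cluster left out by parts (b) and (c) of Theorem~\ref{th:main}.

\begin{restatable}[Necessity of a core]{theorem}{necessity} \label{th:sharp}
Let $T$ be a confounded transit cluster with $\emptyset\neq\emi(T)\subseteq V$ and no core. Then $T$ is a transit cluster, with the same induced subgraph, receivers and emitters, in a diagram where some effect $p(x_a\cond\doo(x_b))$ with $a,b\notin T$ is identifiable before clustering but not after it. Identifiability is taken here over positive models with finite state spaces.
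\end{restatable}

\section{Discussion} \label{sec:discussion}

Clustering preserves identifiability when the cluster can imitate a single vertex. Every transit cluster with observed emitters can do so by copying, so the only purpose of further conditions is to keep the imitation positive. An unconfounded cluster can afford a little noise. A confounded cluster with an emitter must be able to cancel its noise, and by Theorems~\ref{th:main} and~\ref{th:sharp} it is safe in every surrounding diagram exactly when it has a core.

This condition is easy to test. Starting from $O$, repeatedly discard non-emitters with no remaining child, and vertices that are no longer joined to the receiver $r$ by bidirected edges among the remaining vertices. No member of a core is ever discarded, and if $r$ survives, the remaining set is a core.

A cluster without a core may still preserve identifiability in a particular diagram or for a particular effect. Also, the lift needs one vertex that sees all parents of the cluster, so it does not cover all the coherent clusters of \citet{nykanen2026}. It would be interesting to know whether their results admit a similar proof.

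\appendix
\section{Proofs} \label{app:proofs}

The results are proved in the order in which they were stated. Only the last proof uses an outside result, which is recalled in Appendix~\ref{app:tian}.

\relayexists*
\begin{proof}
If there is no emitter, then $t$ has no children and lies on no cycle. Suppose there is one. If $T$ has a receiver $r$, then $P\subseteq\Pa^*(r)$ by condition~\ref{c:pa}. By condition~\ref{c:re} we can follow a directed path from $r$ until it first meets an emitter $e$. This path lies in $O$, because only emitters have children outside $T$ and only observed vertices have parents. If $T$ has no receiver, then $P=\emptyset$, and we let $r=e$ be any emitter. In both cases the path is a relay. By condition~\ref{c:ch}, substituting the path for $t$ would turn a directed cycle through $t$ in $\sG'$ into a directed cycle in $\sG$.
\end{proof}

\onereceiver*
\begin{proof}
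Let $v\leftarrow u\rightarrow w$ be any bidirected edge with $v\in O$ and $w\in W$. Emitters are observed, so $u\notin T$ and $v$ is a receiver. By condition~\ref{c:pa}, every receiver is a child of $u$, so $v$ is the only one. If a bidirected edge within $O$ had its unobserved vertex outside $T$, there would be two receivers.
\end{proof}

\mainthm*
\begin{proof}
\emph{From $\sG'$ to $\sG$.} Given a model for $\sG$, put $X_t=X_O$ and $\varepsilon_t=(\varepsilon_O,X_{T\cap U})$. Successive substitution expresses $X_t$ as a function of $X_P$ and $\varepsilon_t$. Since emitters are observed, $\varepsilon_t$ enters no equation outside $T$. We obtain a model for $\sG'$ with the same observed distribution and the same effect, which is positive if the given model is. Hence identifiability and identifying functionals pass from $\sG'$ to $\sG$.

\emph{From $\sG$ to $\sG'$.} Suppose the effect is identifiable in $\sG$. Let $\sM_1'$ and $\sM_2'$ be models for $\sG'$ in the relevant class with a common observed distribution $p'$. We must show that they have the same effect.

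If $T$ has no emitters, keep the equations of $W$ in each model and let the variables $X_v$, $v\in O$, be independent fair bits. This leaves the effects unchanged and gives two models for $\sG$ with the common distribution $2^{-|O|}p'(x_W)$, so the effects agree. Otherwise there is a relay by Lemma~\ref{lem:relay}, and we lift both models using the same relay, the same map $c$ and the same noise.

\emph{(a) Zero noise.} Take all $N_v=0$. By \eqref{eq:sum}, lifting does not change the effect and $(X_W,Y)$ has distribution $p'$. By \eqref{eq:lift}, $X_O$ is a fixed function of $Y$. The two lifts thus agree on $p(x_V)$, and therefore on the effect.

\emph{(b) Small noise.} As $T$ is unconfounded, an unobserved member of $P$ has $t$ as its only child in $\sG'$. We merge it into $\varepsilon_t$ and so assume $P\subseteq W$. Let the $N_v$ be independent with a positive density $\varphi$.

In either model, condition on all exogenous variables of $\sM_i'$ except $\varepsilon_t$. This fixes $X_P$ and makes $X_W$ a function of the value passed to the children of $t$. Conditionally, $Y$ has density $p'(y\cond x_P)$, and by \eqref{eq:lift} $X_O$ has density
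\[
 h(x_O\cond x_P)=\int_H p'(y\cond x_P)\prod_{v\in O}\varphi\Big(x_v-\one\{v=r\}\,y-\sum_{w:\,c(w)=v}x_w\Big)\,dy>0 .
\]
Averaging over the conditioning gives, for $\sM_i'$ and for its lift respectively,
\begin{equation} \label{eq:factor}
\begin{aligned}
 p'(x_W,y)&=p'(y\cond x_P)\;p_i'(x_W\cond\doo(X_t=y)),\\
 p_i(x_W,x_O)&=h(x_O\cond x_P)\;p_i'(x_W\cond\doo(X_t=\sigma(x_O))).
\end{aligned}
\end{equation}
By the first line, the last factor is positive and does not depend on $i$. By the second line, the lifts are positive and agree on $p(x_V)$. Hence they have the same effect, whatever $\varphi$ is.

Now let $\varphi$ concentrate at $0$, so that $N\to0$ in probability. The effect in $\sM_i'$ with a constant $n$ added to the equation of $t$ is weakly continuous in $n$, trivially so if $H$ is finite. By \eqref{eq:sum}, the effect in the lift therefore converges to the effect in $\sM_i'$. The two limits must be equal.

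\emph{(c) Cancelling noise.} Let $S$ be a core, and choose a spanning tree of its bidirected edges. For each tree edge $v\leftarrow u\rightarrow w$, let $X_u$ be $H$-valued, add it to $N_v$ and subtract it from $N_w$. These are the only terms of $N_v$ for $v\in S$. For $v\in O\setminus S$, let $N_v$ be private noise. Collect these $|O|-1$ independent variables into a vector $Z$, and give it a positive density $q$. The total noise is $N=0$. By \eqref{eq:sum}, lifting does not change the effect, and $(X_W,Y)$ has distribution $p'$ and is independent of $Z$.

The map $(Y,Z)\mapsto X_O$ is a bijection of $H^{|O|}$. Indeed, given any $x_O$, equation \eqref{eq:sum} forces $y=\sigma(x_O)$. Then \eqref{eq:lift} forces the values of all $N_v$, and these sum to zero over $S$. Removing leaves one at a time shows that values summing to zero on a tree arise from exactly one choice of edge variables. The map and its inverse have integer coefficients, so they preserve the reference measure. Both lifts therefore have the same positive density
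\[
 p(x_W,x_O)=p'(x_W,\sigma(x_O))\,q(z(x_O)),
\]
and so their effects agree.
\end{proof}

\maincor*
\begin{proof}
The first claim follows from Theorem~\ref{th:main}(a). A confounded cluster has a receiver with an unobserved parent, so plain clusters are unconfounded and part (b) applies. The same part covers unconfounded congested clusters.

Let $T$ be congested and confounded. Any two members of $O$ are joined by a path of bidirected edges. By Lemma~\ref{lem:one}, this path could leave and re-enter $O$ only at the single vertex $r$, so it stays in $T$. If every member of $O$ has a child, then every non-emitter in $O$ has a child in $O$. Thus $O$ is a core and part (c) applies. Finally, an ancestor of $A$ that lies outside $A$ has a child.
\end{proof}

\counterexample*
\begin{proof}
The only receiver is $r$ and the only emitter is its child $e$, which gives conditions \ref{c:pa}, \ref{c:ch}, \ref{c:re} and~\ref{c:er}. The path $r\rightarrow e\leftarrow u_4\rightarrow z\leftarrow u_3$ gives condition~\ref{c:conn}. The emitter is observed and $\sG$ is a single c-component, so $T$ is congested.

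In $\sG$, the exogenous inputs of $e$ are independent of those of $r$, $b$ and $a$. As in \eqref{eq:factor}, this gives $p(x_r,x_e,x_b,x_a)=p(x_e\cond x_r)\,p(x_r,x_b,x_a\cond\doo(x_e))$. Under $\doo(x_e)$, the variable $X_b$ is a function of $(X_{u_1},\varepsilon_b)$, so it is independent of the exogenous inputs of $a$. Hence
\[
 p(x_a\cond\doo(x_b))=p(x_a\cond x_b,\doo(x_e))
 =\frac{\sum_{x_r}p(x_a,x_b\cond x_r,x_e)\,p(x_r)}{\sum_{x_r}p(x_b\cond x_r,x_e)\,p(x_r)} .
\]
For general state spaces the sums are integrals, and continuity determines the effect at the exceptional values of $x_b$.

In $\sG'$, let $X_{u_1}$ and $X_{u_2}$ be fair bits, and let $\varepsilon_a$ be a bit that equals $1$ with probability $1/4$. For $\theta\in\{0,1\}$, put
\[
 X_t=X_{u_1}+X_{u_2},\qquad X_b=X_t+X_{u_1},\qquad X_a=\theta\,(X_b+X_{u_2})+\varepsilon_a \pmod 2 .
\]
Without intervention, $X_b=X_{u_2}$. So for both values of $\theta$, the pair $(X_t,X_b)$ is uniform and independent of $X_a=\varepsilon_a$. The two models thus share a positive observed distribution. Under $\doo(x_b)$, the probability that $X_a=1$ is $1/4$ for $\theta=0$ and $1/2$ for $\theta=1$.
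\end{proof}

\necessity*
\begin{proof}
Let $r$ be the only receiver of $T$. Add to $\sG[T]$ new observed vertices $a$ and $b$, the edges $e\rightarrow b$ for all $e\in\emi(T)$, the edge $b\rightarrow a$, and bidirected edges from $r$ to $a$ and from $r$ to $b$. A directed path in $\sG$ from $r$ to an emitter stays in $T$, since it could re-enter only at $r$. Hence $T$ is a transit cluster in the new diagram, with the same receiver and emitters. Clustering it gives the right diagram of Figure~\ref{fig:counter}, where the two binary models above show that $p(x_a\cond\doo(x_b))$ is not identifiable.

Before clustering, let $F$ be a minimal set of observed vertices such that $a\in F$ and $Q[F]$ is identifiable, in the notation of Appendix~\ref{app:tian}. Such a set exists because the set of all observed vertices has both properties. By Lemma~\ref{lem:tian} and minimality, $F$ is connected by bidirected edges within $F$, and each member other than $a$ has a child in $F$.

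Suppose $F\neq\{a\}$. The only bidirected neighbor of $a$, and of $b$, is $r$. Therefore $r\in F$, and $F\cap T$ is connected by bidirected edges within itself. Each member of $F\cap T$ has a child in $F\cap T$ or is a parent of $b$, that is, an emitter. So $F\cap T$ is a core, contrary to assumption. We conclude that $F=\{a\}$, and $Q[\{a\}]=p(x_a\cond\doo(x_b))$ is identifiable.
\end{proof}

\section{C-Components and Identifiability} \label{app:tian}

For $F\subseteq V$, write $Q[F]=p(x_F\cond\doo(x_{V\setminus F}))$, so that $Q[V]=p(x_V)$. The following facts are used only for Theorem~\ref{th:sharp}.

\begin{lemma}[\citealp{tian2002}] \label{lem:tian}
Consider positive models with finite state spaces, and suppose that $Q[F]$ is identifiable. If $v\in F$ has no child in $F$, then $Q[F\setminus\{v\}]$ is identifiable. If $C$ is a connected component of $F$ under the bidirected edges with both endpoints in $F$, then $Q[C]$ is identifiable.
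\end{lemma}

\end{document}
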